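# EXPECTED FACE NUMBERS AND PIVOT COUNTS OF DUAL TRANSHIPMENT POLYHEDRA OVER COMPLETE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual linear program for the transhipment problem is studied over a complete directed graph with $n$ nodes and independent, identically distributed exponential costs. The probability that a given set of constraints determines a face is found in closed form. As a result, the expected number of faces of codimension $j$ is shown to be the coefficient of $t^j$ in $\prod_{i=1}^{n-1}(1+nt/i)$. The expected number of pivots of the parametric dual simplex method is also found exactly, for any two demand vectors that are fixed in advance and in general position. If a fair coin decides whether to start from the shortest paths tree out of a given node or into it, this expectation is $\frac n4(1+\frac12+\cdots+\frac1{n-1})$ for every nondegenerate demand vector. For a class of other cost distributions, which includes the uniform, the expected numbers of vertices and of visited bases have the same order.

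**Key words.** linear programming, network flows, average-case analysis, random polytopes

**AMS subject classifications.** 90C08, 90C35, 52B05, 60D05

## 1. Introduction.

Let $G$ be the complete directed graph on the node set $N=\{0,1,\dots,m\}$, and put $n=m+1\ge2$. Each edge $(i,j)$ has a positive unit cost $c_{ij}$. A *demand vector* is a vector $b\in\mathbb R^N$ whose entries sum to zero. The transhipment problem and its dual are

$$\text{TP: Min}\sum_{i\ne j}c_{ij}x_{ij}\quad\text{subject to }\ \sum_i x_{ij}-\sum_k x_{jk}=b_j\ \ (j\in N),\quad x\ge0,$$

$$\text{DTP: Max}\ \ b^Ty\quad\text{subject to }\ y_j-y_i\le c_{ij}\ \ (i\ne j),\quad y_0=0.$$

We write $P$ for the feasible region of DTP, and $H_m=1+\frac12+\cdots+\frac1m$.

Adler and Cosares [AdCo90] argue that DTP is the better formulation for the simplex method. A nondegenerate instance of TP has $n^{n-2}$ feasible bases, while the number for DTP lies between $n$ and $\binom{2m}{m}$, depending on the costs. They also show that at most $\binom n2$ pivots lead from any dual feasible basis to a shortest paths tree. We ask what happens between their extremes. *If the costs are drawn at random, which sets of constraints determine faces of $P$, and with what probability?* For exponential costs we give a complete answer. It yields the expected value of every face number, and the expected length of parametric simplex paths.

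Worst-case bounds for DTP include the diameter bounds of [BFH16] and the polynomial pivot rules of [OPT93]. On a complete graph these bounds are at least quadratic in $n$. The classical parametric rule of Gass and Saaty [GaSa55] has no such guarantee, since parametric network problems can have exponentially many breakpoints ([Zad73], [Car83]).

The classical average-case analyses of this rule concern other models. Borgwardt [Borg82] assumes rotational symmetry. Haimovich [Haim83] and Adler [Adl83] reverse the inequalities at random, and find that a nonempty parametric path has expected length at most linear in the dimension. Reversing a constraint of DTP changes the sign of a cost, so their model does not cover positive costs. For networks, the closest result is the smoothed analysis of the successive shortest path algorithm in [BCMRR15]. It applies to all networks, and for dense networks with uniform costs it bounds the expected number of augmentations by $O(n^3)$.

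The face numbers of $P$ are known when $c$ is a generic metric, in which case no constraint is redundant [GoPe17]. With exponential costs most constraints are redundant, and the expected number of facets is $nH_m$ (see [DaPr93], [Jan99]). In this case $P$ is the cell containing the origin in a Poisson process of hyperplanes $y_j-y_i=\text{constant}$. The expected number of its vertices can therefore be deduced from a general formula of Schneider ([Sch82]; see [ScWe08, Thm. 10.4.9]). That formula does not give the intermediate face numbers. For the isotropic process these were found by Kabluchko [Kab20], by methods that rely on rotational symmetry.

In § 2, we find the probability that a basis is dual feasible. In § 3, we extend this to every set of constraints and count faces. In § 4, we compute the expected number of pivots of the parametric method, for fixed demands in general position. It never exceeds $nH_m/2$, and a random choice between two standard starting bases makes it exactly $nH_m/4$. In § 5, we show that the counts of vertices and visited bases keep their order for uniform and similar costs.

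## 2. Preliminaries.

By *exponential costs* we mean that the $c_{ij}$ are independent, with density $e^{-x}$ on $x>0$. All of our results and proofs also apply to the symmetric model, in which $c_{ij}=c_{ji}$ and different unordered pairs have independent costs. Demand vectors are always chosen independently of the costs.

A *forest* is a set of directed edges that contains no cycle when directions are ignored; two opposite edges count as a cycle. Isolated nodes count as components, so a forest with $j$ edges has $n-j$ components. The bases are the forests with one component, which we call *trees*. A *branching* out of a node is a tree whose edges all point away from that node.

For a forest $F$, let $P_F$ be the set of points of $P$ at which all constraints of $F$ are binding. We call $F$ *dual feasible* if $P_F\ne\emptyset$. Let $K(F)$ be the set of demand vectors met by a flow that is positive on $F$ and zero elsewhere.

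Write $b(I)=\sum_{i\in I}b_i$. A *cut* is an unordered pair $\{I,N\setminus I\}$ of nonempty sets. It is *balanced* for $b$ if $b(I)=0$, and $b$ is *nondegenerate* if no cut is balanced.

The region $P$ is a polytope of dimension $m$. With probability one, the constraints binding at each of its points form a forest. Indeed, two opposite edges would give $c_{ij}+c_{ji}=0$, and a longer cycle would give a linear equation among independent continuous costs. We assume this nondegeneracy throughout. Then $P$ is simple, and $F\mapsto P_F$ is a bijection from the dual feasible forests with $j$ edges to the faces of codimension $j$.

**PROPOSITION 1.** (i) *Every demand vector $b$ belongs to $K(F)$ for exactly one dual feasible forest $F$. The face $P_F$ is the set of optimal solutions of* DTP.

(ii) *Let $F$ be dual feasible, with components on the node sets $N_1,\dots,N_r$. Exactly one dual feasible tree $T\supseteq F$ becomes a branching out of $N_1$ when each $N_a$ is shrunk to a node.*

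*Proof.* The sets $K(F)$, for dual feasible $F$, are the relative interiors of the normal cones of $P$. This gives (i).

For (ii), choose $b$ with $b(N_a)=1$ for $a\ge2$, and maximize $b^Ty$ over $P_F$. The vertex of a dual feasible tree $T\supseteq F$ is optimal exactly when the basic flow for $b$ is nonnegative on $T\setminus F$. The flow on such an edge is positive if the edge points away from $N_1$, and negative otherwise. So the optimal trees are those described. Since their flows on $T\setminus F$ are strictly positive, the optimum is unique. $\square$

Part (ii) is the maximal solution property of [AdCo90, Prop. 1], applied to a face.

An *ordering* of a set of $k$ nodes is a bijection $\pi$ onto the *positions* $1,\dots,k$. It is *compatible* with a set of edges if $\pi(i)<\pi(j)$ for each edge $(i,j)$ of the set. For a tree $T$ on any node set, let $\lambda(T)$ be the number of compatible orderings of that node set.

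**LEMMA 1.** *With exponential costs, a tree $T$ on $N$ is dual feasible with probability $\lambda(T)/(m!)^2$.*

*Proof.* The costs on $T$ determine the basic solution $y$ by a linear map of determinant $\pm1$. These costs are positive exactly when the increasing order of the $y_i$ is compatible with $T$.

Consider two nodes with $y_i<y_j$. The constraint of $(j,i)$ holds automatically. If $(i,j)\in T$, its cost contributes the density $e^{-(y_j-y_i)}$. If $(i,j)\notin T$, its constraint holds with probability $e^{-(y_j-y_i)}$. The required probability is therefore the integral of

$$\exp\Big(-\sum_{i<j}|y_i-y_j|\Big)$$

over those $y$ whose order is compatible with $T$.

Fix one such order, and let $g_1,\dots,g_m>0$ be the gaps between consecutive values. This change of variables also has determinant $\pm1$. The $k$th gap separates $k(n-k)$ pairs, so the order contributes

$$\int_{g>0}\exp\Big(-\sum_{k=1}^m k(n-k)g_k\Big)\,dg=\frac1{(m!)^2}.\qquad\square$$

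The use of exponential costs to condition on a basis is familiar from [DFM86]. For shortest paths trees, the gap rates $k(n-k)$ appear in [DaPr93] and [Jan99]. A related calculation for dual potentials, with the same rates, is made in [ATSP26, § 5.2].

## 3. The number of faces of $P$.

Let $\sigma_j$ denote the $j$th elementary symmetric polynomial, and put

$$\mu_j=\sigma_j\Big(1,\frac12,\dots,\frac1m\Big)\Big/\binom mj,\qquad 0\le j\le m.$$

We need a form of the classical enumeration of rooted forests by degrees (see [Stan99, § 5.3]).

**LEMMA 2.** *Let $Z$ have $h\ge1$ elements. Fix a list of $h$ values in $Z\cup\{*\}$, of which $s$ are equal to $*$. Assign the entries of the list to the elements of $Z$ by a uniformly random bijection, obtaining a map $\varphi:Z\to Z\cup\{*\}$. The probability that iteration of $\varphi$ takes every element to $*$ is $s/h$.*

*Proof.* The claim is clear if $s=0$ or $h=1$. Otherwise, some $z\in Z$ does not occur in the list. The event then holds if and only if it holds for the restriction of $\varphi$ to $Z\setminus\{z\}$. Conditioning on $\varphi(z)$ and using induction gives

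$$\frac sh\cdot\frac{s-1}{h-1}+\frac{h-s}h\cdot\frac s{h-1}=\frac sh.\qquad\square$$

**THEOREM 1.** *Let $F$ be a forest with $j$ edges, whose components $T_1,\dots,T_r$ have $k_1,\dots,k_r$ nodes. With exponential costs,*

$$\Pr(F\text{ is dual feasible})=\mu_j\prod_{a=1}^r\frac{\lambda(T_a)}{(k_a-1)!}.$$

*Proof.* Let $N_a$ be the node set of $T_a$. Call a set $B$ of $r-1$ edges a *completion* if it becomes a branching out of $N_1$ when each $N_a$ is shrunk. For an ordering $\pi$ of $N$, let $\beta(\pi)$ be the number of completions with which $\pi$ is compatible. By Proposition 1(ii) and Lemma 1,

$$\Pr(F\text{ is dual feasible})=\sum_B\frac{\lambda(F\cup B)}{(m!)^2}=\frac1{(m!)^2}\sum_{\pi\text{ compatible with }F}\beta(\pi).$$

The number $\beta(\pi)$ depends only on the sets $\pi(N_1),\dots,\pi(N_r)$. Each choice of these sets arises from $\prod_a k_a!$ orderings, of which $\prod_a\lambda(T_a)$ are compatible with $F$. Hence

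$$\Pr(F\text{ is dual feasible})=\frac{n!}{(m!)^2}\;\mathbb E\beta(\pi)\;\prod_{a=1}^r\frac{\lambda(T_a)}{k_a!},\tag{1}$$

where $\pi$ is now uniform over all orderings of $N$.

A completion has exactly one edge entering each of $N_2,\dots,N_r$. Fix the heads $v_a\in N_a$ of these edges; there are $k_2\cdots k_r$ choices. Condition on their positions $p_a=\pi(v_a)$. Next fix positions $q_a<p_a$ for the tails; there are $\prod_{a\ge2}(p_a-1)$ choices. Let $Z$ be the set of the $n-r+1$ positions other than $p_2,\dots,p_r$. The nodes that are not heads occupy $Z$ in uniformly random order.

We claim that the edges $(\pi^{-1}(q_a),v_a)$ form a completion with probability $k_1/(n-r+1)$, whatever the choices above.

For $a\ge2$, define $z_a\in Z$ as follows. Start at $q_a$, and whenever the current position is some $p_{a'}$, move to $q_{a'}$. The position decreases at each move, so the process stops at an element $z_a$ of $Z$. This element does not depend on how $Z$ is occupied. Now define

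$$\varphi(z)=\begin{cases}*&\text{if the node at position }z\text{ belongs to }N_1,\\ z_a&\text{if it belongs to }N_a,\ a\ge2.\end{cases}$$

The edges form a completion exactly when tracing them backward from any component leads to $N_1$. The trace from $N_a$, $a\ge2$, reaches the component that occupies $z_a$, and does not meet $N_1$ before doing so. Thus the edges form a completion exactly when iteration of $\varphi$ takes every element of $Z$ to $*$. The values of $\varphi$ are a uniformly random arrangement of a fixed list with $k_1$ stars. Lemma 2 proves the claim.

Since $\{p_2,\dots,p_r\}$ is a uniformly random set of $r-1$ positions,

$$\mathbb E\beta(\pi)=\frac{k_1k_2\cdots k_r}{n-r+1}\cdot\frac{\sigma_{r-1}(0,1,\dots,m)}{\binom n{r-1}}.$$

We have $r-1=m-j$. Therefore $\sigma_{r-1}(0,1,\dots,m)=m!\binom mj\mu_j$ and $(n-r+1)\binom n{r-1}=n\binom mj$. So $\mathbb E\beta(\pi)=k_1\cdots k_r\,m!\,\mu_j/n$, and substitution in (1) gives the result. $\square$

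Thus the components of a forest interact only through the factor $\mu_j$, which depends on the total number of edges. For example, $j$ node-disjoint edges are dual feasible together with probability $\mu_j$.

**THEOREM 2.** *Let $f_j$ be the number of faces of $P$ of codimension $j$. With exponential costs,*

$$\sum_{j=0}^m\mathbb Ef_j\;t^j=\prod_{i=1}^m\Big(1+\frac{nt}i\Big).$$

*In particular, the expected number of feasible bases of* DTP *is $n^n/n!\sim e^n/\sqrt{2\pi n}$.*

*Proof.* An ordering is compatible with exactly one orientation of each undirected tree. By Cayley's formula, the sum of $\lambda(T)/(k-1)!$ over all directed trees on $k$ given nodes is therefore $k!\,k^{k-2}/(k-1)!=k^{k-1}$. This is the number of rooted undirected trees on those nodes.

Summing Theorem 1 over all forests with $j$ edges thus gives $\mu_j$ times the number of rooted undirected forests on $N$ with $j$ edges. That number is $\binom mjn^j$ [Stan99, § 5.3]. Hence $\mathbb Ef_j=n^j\sigma_j(1,\frac12,\dots,\frac1m)$. $\square$

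So the mean number of dual feasible bases has exponential growth rate $e$, against $4$ in the worst case.

## 4. The parametric simplex method for DTP.

Say that $b$ *fits* a partition $\Pi$ of $N$ if each block has total demand zero and no nonempty proper subset of a block does. Say that the optimal flow *splits along* $\Pi$ if the components of the forest in Proposition 1(i) are the blocks of $\Pi$. The probability of this event does not depend on the demands within the blocks.

**LEMMA 3.** *Suppose that $b$ fits a partition $\Pi$ with block sizes $k_1,\dots,k_r$. With exponential costs, the optimal flow splits along $\Pi$ with probability*

$$\mu_{n-r}\prod_{a=1}^r(k_a-1)!.$$

*Proof.* Let $\mathcal T_a$ be the set of trees on the $a$th block that meet its demands with a positive flow. Regard this block as a network by itself. Its demand vector is nondegenerate, so Proposition 1(i) shows that exactly one member of $\mathcal T_a$ is dual feasible for that network. By Lemma 1,

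$$\sum_{T\in\mathcal T_a}\lambda(T)=((k_a-1)!)^2.\tag{2}$$

This is also true when $k_a=1$.

The optimal flow splits along $\Pi$ exactly when some forest $T_1\cup\cdots\cup T_r$, with $T_a\in\mathcal T_a$, is dual feasible for $G$. By Proposition 1(i), these events are disjoint. Add their probabilities using Theorem 1 and (2). $\square$

Since $\mu_{m-1}=n/(2\,m!)$, the probability for two blocks of sizes $k$ and $n-k$ is

$$w_k=\frac{n\,(k-1)!\,(n-k-1)!}{2\,m!}.$$

The sum of these numbers over all cuts is

$$\frac12\sum_{k=1}^m\binom nkw_k=\sum_{k=1}^m\frac{n^2}{4k(n-k)}=\frac{nH_m}2.\tag{3}$$

For two nondegenerate demand vectors $b^0$ and $b^1$, let $b^t=(1-t)b^0+tb^1$. The pair is *in general position* if no $b^t$, $0\le t\le1$, has two balanced cuts. Two cuts with sides $I$ and $J$ can be balanced together only if

$$b^0(I)\,b^1(J)=b^0(J)\,b^1(I).\tag{4}$$

For given $b^1$, this confines $b^0$ to finitely many hyperplanes.

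The *parametric method* starts from the optimal tree for $b^0$ and increases $t$. When the flow on an edge of the current tree reaches zero, that edge is dropped, and the entering edge is chosen by the dual ratio test. The dropped edge has negative basic flow for $b^1$. So each step is an ordinary simplex pivot for DTP that strictly increases $(b^1)^Ty$. The last tree is optimal for $b^1$.

**THEOREM 3.** *Let $b^0,b^1$ be nondegenerate and in general position. With exponential costs, the expected number of pivots of the parametric method is*

$$\sum_{I:\ b^0(I)>0>b^1(I)}w_{|I|}.$$

*This is at most $nH_m/2$, and the bound is attained.*

*Proof.* At each $t$, the optimal forest for $b^t$ has at most two components, since otherwise several cuts would be balanced. The current tree is optimal, so it contains this forest. Hence a pivot occurs at $t$ exactly when the forest has two components, that is, when the optimal flow splits along a cut balanced for $b^t$.

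A cut is balanced at one value of $t$ if $b^0(I)$ and $b^1(I)$ have opposite signs, and at none otherwise. At that value, $b^t$ fits the cut, by general position. By Lemma 3, the cut causes a pivot with probability $w_{|I|}$. Summing over cuts gives the formula.

The bound follows from (3). It is attained when $b^1$ is sufficiently close to $-b^0$, since every cut then changes sign. $\square$

If $b^0_i>0$ for $i=1,\dots,m$, then $b^0$ is nondegenerate, and its optimal tree is the shortest paths tree out of node $0$. The optimal tree for $-b^0$ is the shortest paths tree into node $0$. These are the maximal and minimal solutions of [AdCo90], and Dijkstra's method supplies either one as a starting basis.

**THEOREM 4.** *Let $b$ be any nondegenerate demand vector. Choose $b^0$, positive at nodes $1,\dots,m$, so that both $(b^0,b)$ and $(-b^0,b)$ are in general position. Solve* DTP *by the parametric method, starting from $b^0$ or $-b^0$ according to a fair coin. With exponential costs, the expected number of pivots is exactly*

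$$\frac{nH_m}4.$$

*Proof.* Such a $b^0$ exists by (4). Every cut changes sign on exactly one of the two segments. By Theorem 3 and (3), the two expected numbers of pivots add up to $nH_m/2$. $\square$

A degenerate demand vector can be handled with the same expected number of pivots. Replace it by a nondegenerate vector so close that every nonzero $b(I)$ keeps its sign. The final tree is then primal feasible, and so optimal, for the original vector.

**COROLLARY.** *Let $u\ne v$ be nodes, and let the costs be exponential.*

(i) *Suppose that $b^0$ is positive except at $u$, that $b^1$ is positive except at $v$, and that the pair is in general position. The parametric method passes from the shortest paths tree out of $u$ to the one out of $v$ in $n/2$ expected pivots.*

(ii) *For almost every demand vector $b$, the optimal cost for the demands $b+t(e_v-e_u)$, as a function of $t\in\mathbb R$, has $n/2$ expected breakpoints. Here $e_u,e_v$ are unit vectors.*

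*Proof.* In (ii), use a segment long enough to contain all values of $t$ at which a cut is balanced. For almost every $b$ its ends are in general position, and its pivots correspond to the breakpoints. In both cases the cuts that change sign are those separating $u$ from $v$. Their total weight is

$$\sum_{k=1}^m\binom{n-2}{k-1}w_k=\sum_{k=1}^m\frac n{2m}=\frac n2.\qquad\square$$

Lemma 3 also applies when the demands depend on several parameters. For a partition $\Pi$, let $L_\Pi$ be the space of demand vectors with total zero on each block. A $d$-dimensional space $W$ of demand vectors, $1\le d\le m$, is *in general position* if

$$\dim(W\cap L_\Pi)=\max(d-r+1,\,0)$$

for every partition $\Pi$ with $r$ blocks. The *shadow* of $P$ on $W$ is its image under the map that sends $y$ to the functional $b\mapsto b^Ty$ on $W$.

**THEOREM 5.** *Let $W$ be $d$-dimensional and in general position. With exponential costs, the expected number of facets of the shadow is*

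$$s_d=\frac{2\,\sigma_{d-1}(1,2,\dots,m)\;\sigma_{d-1}(1,\frac12,\dots,\frac1m)}{\binom m{d-1}}\le\frac{2\,(nH_m/2)^{d-1}}{(d-1)!}.$$

*The expected number of bases that are optimal for some nonzero $b\in W$ is at most $\binom{2d-2}{d-1}s_d$.*

*Proof.* Let $b\in W$ be nonzero, and let its optimal forest $F$ have $r$ components, forming the partition $\Pi$. Then $b\in L_\Pi$, so $r\le d$. The members of $W$ that are constant on $P_F$ form $W\cap L_\Pi$. So the image of $P_F$ has dimension $r-1$. The facets of the shadow therefore correspond to the rays of $W$ whose optimal flows split into $d$ components.

For each partition $\Pi$ with $d$ blocks, $W\cap L_\Pi$ consists of two rays. Both fit $\Pi$, since $W\cap L_{\Pi'}=\{0\}$ for every strictly finer partition $\Pi'$. By Lemma 3, the expected number of facets is

$$2\mu_{n-d}\sum_\Pi\prod_a(k_a-1)!.$$

The sum counts the permutations of $N$ with $d$ cycles, so it equals $m!\,\sigma_{d-1}(1,\frac12,\dots,\frac1m)$. Also $m!\,\mu_{n-d}=\sigma_{d-1}(1,\dots,m)/\binom m{d-1}$. This gives the formula. The last quotient is at most $(n/2)^{d-1}$ by Maclaurin's inequality, and $\sigma_{d-1}(1,\dots,\frac1m)\le H_m^{d-1}/(d-1)!$. This gives the bound.

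Suppose that $T$ is optimal for a nonzero member of $W$. Take an extreme ray of the pointed cone $W\cap\overline{K(T)}$. It lies in $K(F)$ for some $F\subseteq T$, with partition $\Pi$. Since $K(F)$ is open in $L_\Pi$, extremality forces $\dim(W\cap L_\Pi)=1$. So $F$ has $d$ components, and $T$ gives a vertex of one of the faces counted above. Such a face is the dual polytope of the complete network on $d$ nodes obtained by shrinking the components. It has at most $\binom{2d-2}{d-1}$ vertices [AdCo90, Thm. 1]. $\square$

## 5. Other cost distributions.

Now let the costs be independent and positive, but not necessarily identically distributed. Suppose that, for a constant $\kappa\ge1$, the density $f$ and the tail $S(x)=\Pr(c_{ij}>x)$ of each cost satisfy

$$\begin{aligned}&S(x)\le e^{-x},\qquad f(x)\le e^{-x+\kappa\min(x,1)}&&(x\ge0),\\ &f(x)\ge e^{-\kappa x}&&(0\le x\le1/\kappa).\end{aligned}\tag{5}$$

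The uniform distribution on $[0,1]$ satisfies (5) with $\kappa=1$.

**THEOREM 6.** *There are constants $C$ and $n_0$, depending only on $\kappa$, with the following property. Let $n\ge n_0$, and let $\mathcal T$ be any fixed set of trees on $N$. Let $X$ and $X'$ be the expected numbers of dual feasible members of $\mathcal T$ for exponential costs and for costs satisfying* (5), *respectively. Then*

$$C^{-1}(X-e^{-n})\le X'\le CX+e^{-n}.$$

*Proof.* In Lemma 1, each pair $(T,\pi)$ of a tree and a compatible ordering contributes $1/(m!)^2$. Let $\tau$ be the undirected tree on the positions that is the image of $T$ under $\pi$. Let the gaps $g_k$ be independent exponential variables with rates $k(n-k)$, and put $x_{pq}=g_p+\cdots+g_{q-1}$ for $p<q$. Under (5), the same calculation gives the contribution $R/(m!)^2$, where

$$R=\mathbb E\Big[\prod_{pq\in\tau}f(x_{pq})e^{x_{pq}}\prod_{pq\notin\tau}S(x_{pq})e^{x_{pq}}\Big].$$

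Each factor uses the distribution of the corresponding edge. By (5), $R\le e^{\kappa n}$ always. We show that $R$ lies between two positive constants for all but a negligible set of pairs.

Define

$$p^*=\min(p,n+1-p),\qquad\delta_p=1+\ln(n/p^*),\qquad D(\tau)=\sum_p\deg_\tau(p)\,\delta_p.$$

Then

$$\frac1n\sum_pe^{\delta_p/2}\le2\sqrt{\frac en}\,\sum_{q=1}^nq^{-1/2}\le4\sqrt e<e^2,\tag{6}$$

and Jensen's inequality gives $\sum_p\delta_p\le4n$. Put $u=2\kappa+12$. Call the pair *heavy* if $D(\tau)>un$, and *light* otherwise.

*Heavy pairs.* If $(T,\pi)$ is uniform among all $n!\,n^{n-2}$ pairs, then $\tau$ is a uniform tree. By the Prüfer code, $\deg_\tau(p)-1$ is the number of occurrences of $p$ among $n-2$ independent uniform positions. So (6) gives $\mathbb Ee^{D/2}\le e^{4n}$, and the fraction of heavy pairs is at most $e^{-(\kappa+2)n}$. Since $n!\,n^{n-2}/(m!)^2=n^n/n!\le e^n$, the heavy pairs contribute at most $e^{-n}$ to each of $X$ and $X'$.

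*Light pairs, upper bound.* Separating the terms with $k\le n/2$ from the others gives

$$\mathbb Ex_{pq}=\sum_{k=p}^{q-1}\frac1{k(n-k)}\le\frac2n(\delta_p+\delta_q).\tag{7}$$

So $L=\sum_{pq\in\tau}x_{pq}$ has $\mathbb EL\le2D/n\le2u$. Let $a_k$ be the number of edges of $\tau$ that cross the $k$th gap, and put $\rho_k=a_k/(k(n-k))$. Then $L=\sum_ka_kg_k$ and $\sum_k\rho_k=\mathbb EL$.

We claim that $\rho_k\le1/(2\kappa)$ for every $k$, once $n$ is large. If $\min(k,n-k)\ge4\kappa$, this follows from $a_k\le n$. Otherwise each edge crossing the gap has an end $p$ with $p^*<4\kappa$. Then $a_k\ln(n/4\kappa)\le D\le un$, so $\rho_k\le2u/\ln(n/4\kappa)$, which tends to zero. This proves the claim. By (5),

$$R\le\mathbb Ee^{\kappa L}=\prod_k(1-\kappa\rho_k)^{-1}\le e^{2\kappa\sum_k\rho_k}\le e^{4\kappa u}.$$

*Light pairs, lower bound.* For $x\le1/(4\kappa)$, condition (5) gives $f(x)e^x\ge e^{-\kappa x}$ and $f(x)\le1+2\kappa x$. The latter implies

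$$S(x)\ge1-x-\kappa x^2\ge e^{-x-3\kappa x^2}.$$

Let $Q=\sum_{p<q}x_{pq}^2$. A sum of independent exponential variables has second moment at most twice its squared mean. Using (7), then $\delta^2\le8e^{\delta/2}$ and (6), we get

$$\mathbb EQ\le\frac{16}n\sum_p\delta_p^2\le128e^2<1000.$$

Also $\mathbb Ex_{1n}=2H_m/n$. By Markov's inequality, the three inequalities

$$L\le8u,\qquad Q\le4000,\qquad x_{1n}\le8H_m/n$$

hold together with probability at least $1/4$. For large $n$, the last one implies that every $x_{pq}\le1/(4\kappa)$. Hence $R\ge\frac14e^{-8\kappa u-12000\kappa}$.

Summing over the pairs with $T\in\mathcal T$ completes the proof. $\square$

**COROLLARY.** *For costs satisfying* (5), *the expected number of feasible bases of* DTP *is $\Theta(e^n/\sqrt n)$, and the method of Theorem* 4 *takes $\Theta(n\log n)$ expected pivots. The implied constants depend only on $\kappa$, and not on the demands.*

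*Proof.* For the first statement, let $\mathcal T$ contain all trees. For the second, treat each of the two segments separately. Let $\mathcal T$ contain the trees $T$ with $b^t\in K(T)$ for some $t\in[0,1]$. Its dual feasible members are the trees visited by the method, so their number is one more than the number of pivots. Apply Theorems 2, 4 and 6. $\square$

## 6. Remarks.

Adler and Cosares propose the shortest monotonic distance between bases as a measure of how well a problem suits the simplex method. With exponential costs, Theorem 3 bounds its expectation for the optimal bases of two fixed demand vectors in general position. The formula in that theorem is a weighted count of the hyperplanes $b(I)=0$ that separate the two vectors, so it satisfies the triangle inequality. Consequently, no polygonal route that is chosen without looking at the costs, and whose segments are in general position, takes fewer expected pivots than the straight one.

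Our counts are expectations, and we have not shown that they are concentrated. In particular, the typical number of feasible bases may be smaller than its mean. Nor do the results cover demands chosen after the costs are seen.

The exact formulas use the fact that every pair of nodes contributes a factor of the same form in Lemma 1. This fails for the bipartite networks of the transportation problem. It would be interesting to know what replaces Lemma 3 there, and whether Dantzig's rule, used in [AdCo90], admits a comparable analysis on complete networks.
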